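# What Adaptive Minipatch Ensembles Learn: Exact Risk and Built-in LOCO Inference from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive minipatch ensembles (AdaMP) use leave-one-covariate-out (LOCO) scores to decide which features to sample, then reuse the same observations for inference on LOCO importance. One fit is meant to supply both accurate predictions and valid intervals. However, the predictive risk of AdaMP is unknown, and its coverage guarantee needs a sample size exponential in the number of iterations. We analyze the unmodified algorithm in sparse regression with $M$ features, a black-box base learner and arbitrary interactions. AdaMP *locks onto an explicit set of features*, the leap closure, which determines its limiting risk. Its intervals for these features are *valid after any sufficiently large number of iterations*, with a sample size that does not depend on that number. For every sparse function on the hypercube, one suitably tuned run on $O(\log M)$ observations gives oracle prediction and efficient inference on population importance. With a nearly linear number of fits, AdaMP finds all the signal that any score-based wrapper can find with a subquadratic number. The relevant features may be arbitrarily dependent when the sampling cap is small. With a large cap, three correlated features can make AdaMP forget everything it has learned.

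## 1 Introduction

A predictive model is more useful when it comes with a reliable account of the features it depends on. Importance scores give such an account, and confidence intervals say how far the scores can be trusted. The difficulty is that the data needed for the intervals have usually been spent on training.

**LOCO Importance.** Let $Z_i=(X_i,Y_i)\in\mathbb R^M\times\mathbb R$, $i\le N$, be i.i.d. with law $P$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, with the training data held fixed, and let $R(\mu)=\|Y-\mu\|^2$. The LOCO importance of feature $j$ for a fitted model $\mu$ is
$$\Delta_j=R(\mu_{\setminus j})-R(\mu),$$
where $\mu_{\setminus j}$ is a reduced model that does not use feature $j$. Lei et al. (2018) estimate it on held-out data. Gan et al. (2022) avoid the split by averaging models fitted on minipatches, which are small random subsets of rows and columns. Uniform minipatches seldom contain the relevant features, so Liu and Zheng (2026) sample features in proportion to their LOCO scores. Cheng and Zheng (2026) use the resulting ensemble, AdaMP, as a predictor and equip it with LOCO intervals.

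**Challenges in Combining Prediction and Inference.** Cheng and Zheng demonstrate the predictive gain empirically and leave its theory open. Their coverage theorem, for $T$ iterations with about $m$ features per patch, requires $N\gg m^{8(T-1)}$ and an assumption on the sampling path. Yet raising a sampling probability from $m/M$ to a constant takes about $\log M/\log m$ iterations with their tuning. When $N\le M$, their theorem therefore applies only before the ensemble has found its features (see the discussion after Theorem 1). It has remained open whether one such ensemble can both learn and support valid inference in high dimensions.

### 1.1 Main Contributions

We show that it can, and identify exactly what it learns.

- In Section 2, we define the closure $A_L$, the set of features reachable by steps that involve at most $L$ new features. The definition allows dependent features.
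- In Section 3, we prove that the sampling probabilities settle on $A_L$, where $L$ is determined by the algorithm's buffer constant. This gives the limiting risk. We then prove joint coverage for the discovered features and for groups of them, with no assumption on the sampling path. The same run contains an oracle predictor and efficient estimators of population importance.
- In Section 4, we show that no score-based wrapper gets beyond $A_L$ with $o((M/m)^{L+1})$ fits. We also show that our condition on dependent features cannot be dropped.

### 1.2 Related Work

Besides Cheng and Zheng (2026), the closest work is Liu and Zheng (2026), who study feature selection with the same sampling rule. Their high-probability guarantee for additive models with independent features assumes that the sampling path stays near a data-independent one, and that the least important features are not oversampled. They also treat interactions among independent features and give illustrative results under correlation. They allow growing sparsity, which we do not. Zhao and Williamson (2026) relate minipatch LOCO to population importance.

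Iterative reweighting also underlies iterative random forests (Basu et al., 2018), sequential random subspaces (Sutera et al., 2018) and RaSE (Tian and Feng, 2021). Our witnesses resemble the conditioning sets by which Sutera et al. grade relevant variables.

The merged-staircase property and the leap are due to Abbe et al. (2022, 2023). They govern statistical query algorithms (Joshi et al., 2024), reweighted kernel machines (Zhu et al., 2025) and greedy trees (Tan et al., 2024). These works do not study confidence intervals for the fitted model.

## 2 Adaptive Minipatch Ensembles and the Features They Can Reach

### 2.1 Background: LOCO-AdaMP

Let $\mu_{I,F}$ be the base learner fitted on rows $I$ and columns $F$. Let $\mathrm{Ber}(q)$ be the law of a set that contains each $j$ independently with probability $q_j$. The algorithm has integer patch sizes $n$ and $m$, a cap $\delta\in(0,1)$ and a buffer $c_0>0$. We write
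$$p=m/M,\qquad \tau=c_0/m .$$

**Algorithm 1** (Cheng and Zheng, 2026). Set $q^{(1)}_j=p$ for all $j$. For $t=1,\dots,T$:

1. Fit $K$ independent patches $(I_k,F_k)$. Here $I_k$ is a uniform $n$-subset of $[N]$ and, independently, $F_k\sim\mathrm{Ber}(q^{(t)})$ conditioned to be nonempty.
2. Let $\mu_{-i}$ average the fits with $i\notin I_k$, and let $\mu_{-i}^{-j}$ average those that also have $j\notin F_k$. Put
$$\hat\Delta_j(Z_i)=(Y_i-\mu_{-i}^{-j}(X_i))^2-(Y_i-\mu_{-i}(X_i))^2 .$$
Let $\bar\Delta_j^{(t)}$ and $\hat\sigma_j^2$ be the sample mean and variance of these $N$ scores.
3. Put $\tilde\Delta_j=\bar\Delta^{(t)}_j-\min_l\bar\Delta^{(t)}_l+\tau p$ and $q_j^{(t+1)}=\min\{\delta,\lambda_t\tilde\Delta_j\}$, where $\lambda_t$ makes these probabilities sum to $m$.

Return the average $\mu^{(T)}$ of the last $K$ fits and the intervals $\hat{\mathbb C}_j=\bar\Delta^{(T)}_j\pm z_{\alpha/2}\hat\sigma_j/\sqrt N$.

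Step 3 is an equivalent form of their thresholding rule. Empty averages are set to zero.

### 2.2 Witnesses and the Leap Closure

Fix a set $S$ of $s$ relevant features and, for each $B\subset S$, a function $f_B$ of $x_B$. It represents the fit that the base learner would return, given unlimited data, on a patch whose relevant features are $B$. Write $f_F=f_{F\cap S}$ and $F+j=F\cup\{j\}$.

The main example is $f_B=\mathbb E[Y\mid X_B]$ with $X_{S^c}$ independent of $(X_S,Y)$. Then $S$ consists of the signal features and their correlated proxies, and the other features may depend on each other arbitrarily. For a linear base learner, $f_B$ would be a linear projection.

**Definition 1.** A set $B\subset S\setminus\{j\}$ is a *witness* for $j\in S$ if $\|f_{B+j}-f_B\|>0$. A set $A\subset S$ is *$L$-closed* if it contains every $j$ that has a witness $B$ with $|B\setminus A|\le L-1$. Intersections of $L$-closed sets are $L$-closed. The smallest one is the *leap closure* $A_L$.

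Suppose the features are independent, $f_B=\mathbb E[Y\mid X_B]$, and $f_S=\sum_U\phi_U$ is the ANOVA decomposition, with $v_U=\|\phi_U\|^2$. Then $A_L$ is built by repeatedly adding any $U$ with $v_U>0$ that has at most $L$ new elements. For example, with uniform signs and
$$f_S\propto x_1+x_1x_2+x_2x_3x_4,$$
we have $A_1=\{1,2\}$ and $A_2=\{1,2,3,4\}$. The condition $A_1=S$ is the merged-staircase property, and the least $L$ with $A_L=S$ is the leap.

### 2.3 Discussion on the Inferential Targets

Fix $L\ge1$ and write $A=A_L$. For a nonempty family $\mathcal B$ of subsets of $A$, let $\mu^{\mathcal B}$ average the last-iteration fits with $F_k\cap A\in\mathcal B$. Let $\mu^{\mathcal B}_{-i}$ average those that also omit row $i$. Define
$$\hat R^{\mathcal B}=\frac1N\sum_{i=1}^N(Y_i-\mu_{-i}^{\mathcal B}(X_i))^2,\qquad f^{\mathcal B}=\mathbb E[f_B\mid B\in\mathcal B],$$
where $B$ contains each element of $A$ independently with probability $\delta$. These sub-ensembles need no refitting, and Theorem 1 shows that $A$ can be read off as $\hat A=\{j:q_j^{(T)}=\delta\}$.

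The family $\mathcal B_0=2^A$ gives $\mu^{(T)}$. For $j\in A$, the family $\mathcal B_j=2^{A\setminus\{j\}}$ gives the reduced model, so the target of Algorithm 1 is
$$\Delta_j^{(T)}=R(\mu^{\mathcal B_j})-R(\mu^{\mathcal B_0}).$$
Removing several features gives group importance. The family $\{A\}$ keeps only the patches that contain every discovered feature.

## 3 Prediction and Coverage Guarantees

### 3.1 Theoretical Statement

We let $N,M\to\infty$ while $\delta$, $L$, the functions $f_B$ and the law of $(X_S,Y)$ stay fixed. Constants $c,C>0$ depend only on these fixed objects. So does $c_*>0$, which is chosen sufficiently small after the other constants.

**Assumption 1** (Bounded responses and predictions). The response, the base predictions and the $f_B$ take values in $[-1,1]$. The base learner is deterministic and ignores the order of rows, and $n\le(N-1)/2$.

For $q\in(0,\delta]^M$, let $f_q=\mathbb E_{F\sim\mathrm{Ber}(q)}f_F$ be the ideal ensemble. Let $q^{j\to0}$ be $q$ with its $j$th entry set to zero, and define
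$$g_j(q)=\frac{R(f_{q^{j\to0}})-R(f_q)}{q_j},\qquad w_j(q)=\mathbb P_{F\sim \mathrm{Ber}(q^{j\to0})}(F\cap S\text{ is a witness for }j).$$
Both vanish for $j\notin S$.

**Assumption 2** (Informative features help the ideal ensemble). There is a fixed $\gamma\in(0,1]$ such that $g_j(q)\ge\gamma w_j(q)$ for all $j$ and $q$.

This condition concerns only the fixed objects, and it holds in two broad cases. Let $d_{\min}$ be the smallest nonzero value of $\|f_{B+j}-f_B\|$.

**Proposition 1.** Assumption 2 holds with $\gamma=d_{\min}^2$ in either of the following cases.

(a) The features in $S$ are independent, $f_B=\mathbb E[Y\mid X_B]$, and $\delta$ is arbitrary.

(b) The features have any joint law, $\delta\le d_{\min}/(2s)$, and $f_B$ is the projection of $Y$ on a closed subspace that increases with $B$. Conditional means are such projections.

**Assumption 3** (Buffer and number of minipatches). With $\zeta=c_*\tau/\sqrt m$,
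$$c_*^{-1}p^L\le\tau\le c_*p^{L-1},\qquad e^{-m}\le\zeta,\qquad K\ge\frac{\log(MNT)}{p\zeta^2}.$$

Thus the buffer selects $L$. A constant $c_0$ with $m=\lfloor4\log M\rfloor$, as used by Cheng and Zheng, corresponds to $L=1$. The number of iterations enters only through the logarithm.

Let $\mu_F$ average $\mu_{I,F}$ over all $n$-subsets $I$, and let $\mu_{F,-i}$ average over those that omit $i$. Define
$$\varepsilon_F^2=\mathbb E\|\mu_{I,F}-f_F\|^2,\qquad \varepsilon_n=\max_{1\le|F|\le3m}\varepsilon_F,$$
$$\hat\varepsilon=\max_{1\le|F|\le3m}\frac1N\sum_i|\mu_{F,-i}-f_F|(X_i),\qquad \hat\zeta=\max_{F,j}\frac1N\sum_i|\mu_{F+j,-i}-\mu_{F,-i}|(X_i).$$
The last maximum is over $1\le|F|<3m$ and $j\notin F$ with $\|f_{F+j}-f_F\|=0$.

**Assumption 4** (Accuracy on small patches). With probability tending to one, $\hat\varepsilon\le c_*$ and $\hat\zeta\le\zeta$.

This asks for rough accuracy, and for little sensitivity to an uninformative feature. It does not involve the sampling path. In the next proposition and in Corollary 2, constants may also depend on $c_*$ and $\theta$.

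**Proposition 2.** Under Assumptions 1 and 3, Assumption 4 holds in either of the following cases.

(a) The base learner is arbitrary, $\varepsilon_n\le\zeta/8$, and $N\ge Cnm\log M/\zeta$.

(b) $X$ is uniform on $\{\pm1\}^M$, $\mathbb E[Y\mid X]=f_S(X_S)$, $f_B=\mathbb E[Y\mid X_B]$, and $n\ge C\log M$. The base learner fits cell means on the subset $J\subset F$, $|J|\le s$, that minimizes the mean squared training error plus $\theta|J|$. Here $\theta>0$ is fixed and at most $\min\{v_U:v_U>0\}/(s+1)$. In this case $\varepsilon_n\le C/\sqrt n$.

**Theorem 1** (What AdaMP learns). Suppose Assumptions 1–4 hold. Let $\Lambda=p^{L-1}/\tau$ and
$$T_0=(s+1)\big(1+\lceil2\log(2/p)/\log\Lambda\rceil\big).$$
With probability tending to one, the following hold for all $t\le T$.

(i) If $j\in A_L$ and $t\ge T_0$, then $q_j^{(t)}=\delta$.

(ii) If $j\notin A_L$, then $p/2\le q_j^{(t)}\le4p$. If $j\notin S$, then also $|q_j^{(t)}/p-1|\le C/\sqrt m$.

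(iii) For every $j$, $q_j^{(t)}\le p\,(C/\tau)^{t-1}$.

For $L=1$, part (iii) shows that $T_0$ has the right order. It also explains the limitation of the earlier coverage theorem. With constant $c_0$, $m\asymp\log M$ and $m^{8(T-1)}\le N\le M$, every feature has $q_j^{(T)}\le M^{-7/8+o(1)}$. Almost all patches then miss $S$ entirely.

**Theorem 2** (Risk and coverage). Suppose Assumptions 1–4 hold, $T\ge T_0$, and
$$\rho_N:=\varepsilon_n+p+e^{-m/2}+K^{-1/2}\to0 .$$
Then the following hold for every nonempty family $\mathcal B\subset 2^A$.

(i) $\|\mu^{\mathcal B}-f^{\mathcal B}\|=O_P(\rho_N)$.

(ii) If also $K/N\to\infty$, then
$$\hat R^{\mathcal B}-R(\mu^{\mathcal B})=\frac1N\sum_{i=1}^N(Y_i-f^{\mathcal B}(X_i))^2-R(f^{\mathcal B})+o_P(N^{-1/2}).\tag{1}$$
The sample covariances of the leave-one-out losses converge in probability to the covariances of the $(Y-f^{\mathcal B})^2$.

(iii) Under the conditions of (ii), suppose $j\in A$ and $(Y-f^{\mathcal B_j})^2-(Y-f^{\mathcal B_0})^2$ has positive variance. Then
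$$\mathbb P(\Delta_j^{(T)}\in\hat{\mathbb C}_j)\to1-\alpha.$$
The same holds for groups of features in $A$. If the variance is positive for every $j\in A$, Bonferroni intervals over the selected set $\hat A$ are simultaneously valid in the limit.

When $N\le M$, the condition $K/N\to\infty$ follows from Assumption 3. In the setting of Proposition 1(a), part (i) gives the exact limiting risk
$$R(\mu^{(T)})\overset{p}{\to}R(f_S)+\sum_{U\subset A_L}(1-\delta^{|U|})^2v_U+\sum_{U\not\subset A_L}v_U.$$
The first sum is shrinkage caused by the cap, and $\mu^{\{A\}}$ removes it. The second is signal that AdaMP never reaches.

The base learner need not select features. Suppose that $\varepsilon_n\to0$ as $n\to\infty$ for each fixed $m$, uniformly in $M$, and take $L=1$ and $\tau=c_*$. By Proposition 2(a), Theorem 1 holds with constant $m,n$ and $N\ge C\log M$. Letting $m$ and $n$ grow slowly, Theorem 2 holds whenever $N/\log M\to\infty$.

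**Corollary 1** (Oracle prediction and population importance). Under the conditions of Theorem 2(ii), suppose $A=S$ and $\mathbb E[Y\mid X_B,X_{S^c}]=f_B$ for all $B\subset S$. Then $\mu^{\{S\}}$ has excess risk $O_P(\rho_N^2)$ over the Bayes predictor. If $\rho_N=o(N^{-1/4})$, then for all $B\subset S$,
$$\hat R^{\{B\}}=\frac1N\sum_i(Y_i-f_B(X_i))^2+o_P(N^{-1/2}).$$

The influence function here is the nonparametric efficient one for $R(f_B)$ (Williamson et al., 2023). Population LOCO, group and Shapley importance are linear combinations of the $R(f_B)$, so one run estimates them all efficiently.

**Corollary 2** (Every sparse function on the hypercube). In the setting of Proposition 2(b), let $f_S$ depend on all its coordinates and have leap $L$. Take $n=\lfloor(N-1)/2\rfloor$, $m=\lceil L\log M\rceil$ and $\tau=c_*p^{L-1}$. Suppose
$$C\log M\le N\le M,\qquad T\ge C\log M,\qquad K\ge CM^{2L-1}\log(MT).$$
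Then Theorems 1 and 2 and Corollary 1 apply, with $A=S$ and $\rho_N=O(N^{-1/2})$.

The order of $N$ is optimal: with $o(\log M)$ rows, each relevant column typically has $M^{1-o(1)}$ identical copies in the data. In particular, when $N\asymp\log M$, the search cannot be moved to a pilot sample of size $o(N)$. For comparison, greedy trees and random forests need $e^{\Omega(M)}$ observations once $L\ge2$ (Tan et al., 2024).

### 3.2 Proof Sketch

**Controlling all sampling distributions at once.** A LOCO score averages quantities that each involve only small patches. Accuracy on those patches therefore gives $\bar\Delta_j\approx q_jg_j(q)$ for every $q$, however it was chosen. This is why reusing the data over many iterations costs no observations.

**Why the ensemble does not forget.** Step 3 subtracts the smallest score. One negative score at a heavily sampled feature would add mass to all $M$ features and erase the progress made. We show that a feature rises only when one of its witnesses is likely enough, and that this witness then stays likely forever. Heavily sampled features thus keep positive scores. This proves, for the realized path, the no-oversampling property assumed in earlier work.

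**A change of measure in place of stability.** Cheng and Zheng track the effect of one observation on $q^{(T)}$ to accuracy $o(N^{-1/2})$. We only bound the $\chi^2$ divergence between $\mathrm{Ber}(q^{(T)})$ and a deterministic law, and it need not tend to zero. Cauchy–Schwarz then transfers second-moment bounds from fixed patches to the adaptive ensemble, as in PAC-Bayesian analysis (Alquier and Guedj, 2018).

## 4 Limits of Adaptive Sampling

### 4.1 Comparison with Other Wrappers

A *score-based wrapper* chooses patches $F_1,F_2,\dots$ of size at most $3m$, adaptively and possibly at random. After each choice it learns the exact values $\langle Y-f_{F_k},Y-f_{F_l}\rangle$ for all patches so far. These determine the risk and the LOCO scores of every ensemble of its ideal fits. Noise-free versions of screening, stepwise selection and iterative reweighting by validation error all have this form.

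**Theorem 3.** Place the relevant features in uniformly random columns, and let $L\ge0$, with $A_0=\emptyset$. For any score-based wrapper that makes $K_{\rm tot}$ fits,
$$\mathbb P\big(f_{F_k}=f_{F_k\cap A_L}\text{ for all }k\big)\ge1-CK_{\rm tot}\,p^{L+1}.$$

Take $L=1$ and $m\asymp\log M$. AdaMP finds $A_1$ with $O(M\log^2M)$ fits when $N\le M$, while no wrapper finds more with $o(M^2/\log^2M)$ fits. This comparison holds for each distribution separately.

Forward selection lacks this property. Let $U,U'$ be uniform signs with correlation $1/2$, and let $V,W$ be further independent uniform signs. Put
$$X_1=U,\quad X_2=U'+2V,\quad X_3=W,\quad Y=(U+VW)/2 .$$
Forward selection picks feature 1 and stops, since $f_{\{1,2\}}=f_{\{1,3\}}=f_{\{1\}}$. But $\emptyset$ is a witness for 2 and $\{2\}$ is a witness for 3, so $A_1=\{1,2,3\}$.

### 4.2 Forgetting under Correlation

**Proposition 3.** Let $X_1,X_2$ be uniform signs with correlation $0.9$. Put $X_3=X_1$, $Y=(X_1+X_2)/2$, $S=\{1,2,3\}$, $f_B=\mathbb E[Y\mid X_B]$ and $\delta=0.9$. Suppose Assumptions 1, 3 and 4 hold with $L=1$, $p\to0$ and $\tau=p^{2/3}$, and let $T\ge4$. With probability tending to one,
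$$q_1^{(3)}=q_2^{(3)}=q_3^{(3)}=\delta\qquad\text{and}\qquad\max_jq_j^{(4)}\le Cp .$$

Thus Assumption 2 cannot be dropped, and the no-oversampling assumption of earlier work can fail in a linear model. By Proposition 1(b), a smaller cap prevents this collapse.

## 5 Discussion

In sparse regression, one adaptive minipatch ensemble can find its features, predict as well as an oracle and assess its own feature importance, all on the same observations. The buffer determines which interactions are found. The cap determines the shrinkage, and whether correlated features can disrupt the search.

Our results have three limits. First, they require a fixed number of relevant features and an accurate base learner, whereas the theorem of Cheng and Zheng needs neither. Second, we prove coverage only for discovered features. The others have importance $O_P(p)$ and vanishing variance, a regime in which cross-validation intervals can fail (Bayle et al., 2026). Third, for $L\ge2$ our bound uses about $M^{2L-1}$ fits, while the lower bound is about $M^L$. Closing this gap remains open.

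## A Justification of the Assumptions

Fix $j$ and $q$, let $\mathbb E_F$ average over $F\sim\mathrm{Ber}(q^{j\to0})$, and put $d_F=f_{F+j}-f_F$. Expanding the squares gives
$$g_j(q)=\mathbb E_F\langle d_F,r\rangle,\qquad r=2Y-q_j\mathbb E_Ff_{F+j}-(2-q_j)\mathbb E_Ff_F.\tag{2}$$
In particular $|g_j|\le8w_j$.

**Proof of Proposition 1.** Since $\mathbb E_F\|d_F\|^2\ge d_{\min}^2w_j$, it suffices to show $g_j\ge\mathbb E_F\|d_F\|^2$.

(a) Write $q^U=\prod_{k\in U}q_k$. We have $f_B=\sum_{U\subset B}\phi_U$, so $R(f_q)=R(f_S)+\sum_U(1-q^U)^2v_U$. Hence
$$g_j=\sum_{U\ni j}q^{U\setminus\{j\}}(2-q^U)v_U\ge\sum_{U\ni j}q^{U\setminus\{j\}}v_U=\mathbb E_F\|d_F\|^2 .$$

(b) For nested projections, $\langle d_F,Y-f_\emptyset\rangle=\|d_F\|^2$ and $\|f_B-f_\emptyset\|\le1$. In (2), $r=2(Y-\bar f)$, where $\bar f$ is a convex combination of the $f_B$ that gives nonempty sets total weight at most $s\delta$. Therefore
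$$\langle d_F,r\rangle\ge2\|d_F\|^2-2s\delta\|d_F\|\ge\|d_F\|^2,$$
because $\|d_F\|$ is either zero or at least $d_{\min}$. ∎

**Proof of Proposition 2.** (a) By the triangle inequality, $\hat\zeta\le2\hat\varepsilon$ almost surely and $\hat\varepsilon\le\max_FU_F$, where
$$U_F=\frac1N\sum_i\mathbb E_{I\not\ni i}|\mu_{I,F}-f_F|(X_i).$$
This is a U-statistic of order $n+1$, with a kernel $h\in[0,2]$ of mean at most $\varepsilon_n$. Let $k=\lfloor N/(n+1)\rfloor\ge N/(4n)$. A U-statistic is an average of means of $k$ independent kernel values (Hoeffding, 1963). Jensen's inequality gives
$$\mathbb Ee^{kU_F/2}\le(\mathbb Ee^{h/2})^k\le e^{k\varepsilon_n}.$$
There are at most $M^{3m}$ sets $F$. With probability at least $1-1/M$, we thus have
$$\hat\varepsilon\le2\varepsilon_n+2(3m+1)(\log M)/k\le\zeta/2 .$$

(b) Let $J_F$ be the union of the sets $U\subset F$ with $v_U>0$. Then $f_{J_F}=f_F$, and $f_{F+j}=f_F$ implies $J_{F+j}=J_F$.

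Up to a term that does not depend on $J$, the population criterion is $\theta|J|-\|f_J\|^2$. It is minimized at $J_F$ with margin at least $\theta$. Indeed, a strict superset pays at least $\theta$. Any other set loses a positive $v_U$ and saves at most $s\theta$.

The empirical criterion and the cell means are smooth functions of the averages of $\mathbb I\{X_J=x\}$ and $Y\mathbb I\{X_J=x\}$ near their expectations, since cells have probability at least $2^{-s}$. Call $I$ *good for $F$* if all these averages with $J\subset F$, $|J|\le s$, are within $2\eta_0$ of their expectations. For a small constant $\eta_0$, a good $I$ selects $J_F$ and gives $\|\mu_{I,F}-f_F\|_\infty\le c_*/2$.

There are at most $CM^s$ such averages in all, and $N\ge C\log M$. With probability tending to one, their full-sample values are all within $\eta_0/2$ of their expectations. All leave-one-out values are then within $\eta_0$. On this event, Hoeffding's inequality for sampling without replacement shows that a uniform $I\not\ni i$ fails to be good for a given $F$, $|F|\le3m$, with probability at most $\pi=Cm^se^{-cn}$.

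If $I$ is good for $F+j$ and $f_{F+j}=f_F$, the fits on $F+j$ and $F$ are identical. Hence $\hat\zeta\le2\pi$ and $\hat\varepsilon\le c_*/2+2\pi$. Assumption 3 gives $\zeta\ge p^L/\sqrt m\ge M^{-L}$, so $n\ge C\log M$ suffices.

Finally, a fixed $I$ also fails to be good with probability at most $\pi$. When it is good, the error is bounded by $C$ times the deviations of at most $2^{s+1}$ averages. Thus $\varepsilon_n^2\le C/n+4\pi\le C'/n$. ∎

## B Proofs of Main Theoretical Results

### B.1 Definitions and Notations

Let $P_N$ be the empirical measure, and set $\mu_{I,\emptyset}=f_\emptyset$. Assumption 3 gives $p,\zeta\le c_*^2$ and $m\ge2\log(1/c_*)$. We may therefore assume $m\ge10s$ and $4p<\delta$.

If $F\sim\mathrm{Ber}(q)$ and $\sum_jq_j\le1.1m$, Markov's inequality applied to $e^{|F|}$ gives
$$\mathbb P(|F|\ge3m)\le e^{1.1(e-1)m-3m}\le e^{-m}.\tag{3}$$

### B.2 Proof of Theorem 1

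**Lemma 1** (Uniform accuracy of the scores). Suppose Assumptions 1, 3 and 4 hold. There is a constant $C_0$, not depending on $c_*$, for which the following holds with probability tending to one. For every $t\le T$ such that $q=q^{(t)}$ has all entries at least $p/2$, and for every $j$,
$$\big|\bar\Delta_j^{(t)}/q_j-g_j(q)\big|\le C_0\big(c_*w_j(q)+\zeta\big).$$

We work on this event. Let $u_j(t)$ be the maximum of $\prod_{k\in B}q_k^{(t)}$ over witnesses $B$ for $j$, and zero if there are none. Then $(1-\delta)^su_j\le w_j\le2^su_j$. Put
$$a=\gamma(1-\delta)^s/2,\qquad b=9\cdot2^s,\qquad\eta=C_0c_*/\sqrt m\le0.01 .$$
Whenever Lemma 1 applies, Assumption 2 and (2) give
$$a\,u_j(t)-\eta\tau\le\bar\Delta_j^{(t)}/q_j^{(t)}\le b\,u_j(t)+\eta\tau.\tag{4}$$

Define the *activation time* $t_j$ as the first $t\le T$ with $u_j(t)\ge\tau/(4b)$, and set $t_j=\infty$ if there is none. Only features in $S$ can be activated. An activated feature has rank $\ell_j=1+\#\{k:t_k<t_j\}\le s$. Put
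$$\kappa_0=\delta^s8^{-L}/(4b),\qquad\Lambda_\ell=(a\kappa_0/3)^\ell\Lambda .$$
Since $\Lambda\ge1/c_*$, we have $\Lambda_\ell\ge\sqrt\Lambda\ge2$ for $\ell\le s$.

**Claim 1.** For every $t\le T$:

(a) $q_j^{(t)}\ge p/2$ for all $j$, and $q_j^{(t)}\le4p$ if $t\le t_j$;

(b) $\bar\Delta_j^{(t)}\ge2\tau\Lambda_{\ell_j}q_j^{(t)}$ if $t>t_j$;

(c) $1/2\le\lambda_t\tau\le1$.

Parts (b) and (c) at time $t$ imply that $\min_l\bar\Delta_l^{(t)}$ is attained by a feature with $t\le t_l$, as (6) below shows. They also imply
$$q_j^{(t+1)}\ge\min\{\delta,\Lambda_{\ell_j}q_j^{(t)}\}\qquad\text{for }t>t_j,\tag{5}$$
since (6) gives $\tilde\Delta_j\ge\bar\Delta_j^{(t)}$.

*Proof.* Part (a) holds at $t=1$. Suppose (a) holds through time $t$, and (b), (c) and (5) hold before time $t$.

*Part (b) at time $t$.* Let $t>t_j$, and let $B$ be a witness attaining $u_j(t_j)$. Split it into $B_1=\{k\in B:t_k<t_j\}$ and $B_0=B\setminus B_1$.

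For $k\in B_0$, part (a) gives $q_k^{(t_j)}\le4p$. Hence $(4p)^{|B_0|}\ge\tau/(4b)$. Since $p^L\le c_*\tau$, this forces $|B_0|\le L-1$. Also $q_k^{(t)}\ge p/2\ge q_k^{(t_j)}/8$ for $k\in B_0$.

For $k\in B_1$, we have $\ell_k<\ell_j$, and (5) applies at times $t_j,\dots,t-1$. Thus
$$q_k^{(t)}\ge\min\{\delta,\Lambda_{\ell_j-1}q_k^{(t_j)}\}\ge q_k^{(t_j)} .$$
There are two cases.

- If $q_k^{(t)}=\delta$ for every $k\in B_1$, then $u_j(t)\ge\delta^s(p/2)^{L-1}=\delta^s2^{1-L}\Lambda\tau$.
- Otherwise some factor has grown by at least $\Lambda_{\ell_j-1}$, and $u_j(t)\ge8^{-L}\Lambda_{\ell_j-1}\tau/(4b)$.

In both cases $u_j(t)\ge\kappa_0\Lambda_{\ell_j-1}\tau$. By (4), $\bar\Delta_j^{(t)}/q_j^{(t)}\ge(3\Lambda_{\ell_j}-\eta)\tau$, which proves (b).

*Part (c) at time $t$.* Features with $t>t_j$ have positive scores. All others have $q_j^{(t)}\le4p$, so their scores are at least $-4\eta\tau p$. Features outside $S$ have scores at most $4\eta\tau p$. Consequently
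$$|\min_l\bar\Delta_l^{(t)}|\le4\eta\tau p,\qquad\tau p\le\tilde\Delta_j\le(1+8\eta)\tau p\quad(j\notin S).\tag{6}$$
Every $\tilde\Delta_j$ is at least $\tau p$, so the normalization in Step 3 gives
$$M\min\{\delta,\lambda_t\tau p\}\le m\le s+M\lambda_t(1+8\eta)\tau p .$$
Since $p<\delta$, we obtain
$$\frac12\le\frac{1-s/m}{1+8\eta}\le\lambda_t\tau\le1.\tag{7}$$
This proves (c), and (5) at time $t$ follows.

*Part (a) at time $t+1$.* The lower bound follows from (7) and $\tilde\Delta_j\ge\tau p$. If $t<t_j$, then (4) gives $\bar\Delta_j^{(t)}\le(1+4\eta)\tau p$. Hence $q_j^{(t+1)}\le(2+8\eta)p\le4p$. ∎

**Features outside the closure.** At activation, $j$ has a witness with at most $L-1$ elements that were not activated earlier. By induction on $t_j$, every activated feature lies in $A_L$. Claim 1(a), (6) and (7) now give (ii).

**Features inside the closure.** Let $T_1=1+\lceil2\log(2/p)/\log\Lambda\rceil$. By (5), an activated feature has probability $\delta$ from time $t_j+T_1$ onward. Let $H_t=\{j:t_j\le t\}\subset A_L$, and suppose $t+T_1\le T$.

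If $H_t\ne A_L$, then $H_t$ is not $L$-closed. Some $j\notin H_t$ then has a witness $B$ with $|B\setminus H_t|\le L-1$, so
$$u_j(t+T_1)\ge\delta^s(p/2)^{L-1}\ge\tau/(4b).$$
Thus $H_{t+T_1}$ is strictly larger than $H_t$. If $T\ge T_0$, it follows that $H_{sT_1}=A_L$, which gives (i).

**Speed of growth.** By (4), $|\bar\Delta_j^{(t)}|\le(b+1)q_j^{(t)}$. By (7),
$$\max_jq_j^{(t+1)}\le\frac{2(b+1)}{\tau}\max_jq_j^{(t)}+p\le\frac{2b+3}{\tau}\max_jq_j^{(t)} .$$
This gives (iii). ∎

### B.3 Proof of Theorem 2

For fixed patches $F,G$, define
$$\Gamma_i=(Y-\mu_{F,-i})(Y-\mu_{G,-i}),\quad\Gamma=(Y-\mu_F)(Y-\mu_G),\quad\Gamma^0=(Y-f_F)(Y-f_G),$$
$$\xi_{F,G}=\frac1N\sum_i\Gamma_i(Z_i)-P\Gamma-(P_N-P)\Gamma^0 .$$

**Lemma 2** (Expansion for fixed patches). Under Assumption 1,
$$\mathbb E\xi_{F,G}^2\le\frac CN\Big(\varepsilon_F^2+\varepsilon_G^2+\frac1N\Big).$$

We work on the event that $q=q^{(T)}$ satisfies Theorem 1(i) and (ii). This event is determined by the data and the first $T-1$ iterations, and on it $\hat A=A$.

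**Change of measure.** Let $\bar q_j=\delta$ for $j\in A$ and $\bar q_j=p$ otherwise. The law $\bar Q=\mathrm{Ber}(\bar q)$ is deterministic. By Theorem 1,
$$\sum_F\frac{\mathrm{Ber}(q)(F)^2}{\bar Q(F)}=\prod_j\Big(1+\frac{(q_j-\bar q_j)^2}{\bar q_j(1-\bar q_j)}\Big)\le\exp\Big(\frac{CMp}m+Csp\Big)\le C .$$
Let $W$ be $\mathrm{Ber}(q)$ conditioned on $F\ne\emptyset$ and $F\cap A\in\mathcal B$. The conditioning event has probability at least $\min\{\delta,1-\delta\}^s-e^{-m}\ge c$. Hence $\sum_FW(F)^2/\bar Q(F)\le C$. By Cauchy–Schwarz, for any numbers $x_F$, which may depend on the data,
$$\Big(\sum_FW(F)x_F\Big)^2\le C\sum_F\bar Q(F)x_F^2.\tag{8}$$
The same holds for pairs of patches under the product laws. By (3),
$$\sum_F\bar Q(F)\varepsilon_F^2\le\varepsilon_n^2+4e^{-m}\le4\rho_N^2.\tag{9}$$

**Monte Carlo error.** Let $\mu_W$, $\mu_{W,-i}$ and $f_W$ be the $W$-averages of $\mu_F$, $\mu_{F,-i}$ and $f_F$. Condition on the data and the earlier iterations. Each of $\mu^{\mathcal B}$ and $\mu^{\mathcal B}_{-i}$ averages a binomial number of bounded i.i.d. fits, and that number has mean at least $cK$. The fits have means $\mu_W$ and $\mu_{W,-i}$ respectively. Therefore
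$$\|\mu^{\mathcal B}-\mu_W\|^2+\frac1N\sum_i(\mu_{-i}^{\mathcal B}-\mu_{W,-i})^2(X_i)=O_P(1/K).\tag{10}$$

**Risk.** Jensen's inequality gives $\mathbb E\|\mu_F-f_F\|^2\le\varepsilon_F^2$. By (8) and (9), $\|\mu_W-f_W\|=O_P(\rho_N)$.

Both $f_W$ and $f^{\mathcal B}$ are convex combinations of the $2^s$ functions $f_B$. Their weights differ by $O(p+e^{-m})$, because $q_j=\delta$ on $A$ and $q_j\le4p$ on $S\setminus A$. Together with (10), this proves (i).

**Asymptotic linearity.** Expanding the squares gives
$$\frac1N\sum_i(Y_i-\mu_{W,-i}(X_i))^2-R(\mu_W)=(P_N-P)(Y-f_W)^2+\sum_{F,G}W(F)W(G)\xi_{F,G}.$$
By (8), (9) and Lemma 2, the last sum is $O_P(\rho_NN^{-1/2}+N^{-1})$.

Each of the $4^s$ variables $(P_N-P)(Y-f_B)(Y-f_{B'})$ is $O_P(N^{-1/2})$. Replacing $f_W$ by $f^{\mathcal B}$ therefore costs $o_P(N^{-1/2})$. By (10) and $K/N\to\infty$, the left side equals $\hat R^{\mathcal B}-R(\mu^{\mathcal B})+o_P(N^{-1/2})$. This proves (1).

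**Consistency of the variance estimate.** Put $x_F=N^{-1}\sum_i|\mu_{F,-i}-f_F|(X_i)$. Since $\mu_{F,-i}$ is independent of $X_i$, we have $\mathbb Ex_F^2\le\varepsilon_F^2$. By (8)–(10),
$$\frac1N\sum_i|\mu_{-i}^{\mathcal B}-f^{\mathcal B}|(X_i)\overset p\to0 .$$
All losses are bounded and Lipschitz in the prediction. The law of large numbers now gives convergence of the sample covariances, which completes (ii).

**Coverage.** We have $\bar\Delta_j^{(T)}=\hat R^{\mathcal B_j}-\hat R^{\mathcal B_0}$. The summands in (1) are fixed bounded functions of $(X_S,Y)$. Part (iii) follows from the central limit theorem, Slutsky's theorem and $\mathbb P(\hat A=A)\to1$. ∎

### B.4 Proofs of the Corollaries and the Limits

**Proof of Corollary 1.** Since $A=S$, the predictor $\mu^{\{B\}}$ depends only on $(X_B,X_{S^c})$. Hence
$$R(\mu^{\{B\}})-R(f_B)=\|\mu^{\{B\}}-f_B\|^2=O_P(\rho_N^2).$$
Take $B=S$ for the first claim, and substitute in (1) for the second. ∎

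**Proof of Corollary 2.** For large $M$ we have $p^L\le c_*\tau$, so $e^{-m}\le M^{-L}\le\zeta$. Also $(p\zeta^2)^{-1}\le CM^{2L-1}$ and $N\le M$. Thus Assumption 3 holds and $K/N\to\infty$. Propositions 1(a) and 2(b) give Assumptions 2 and 4. Each term of $\rho_N$ is $O(N^{-1/2})$. ∎

**Proof of Theorem 3.** We use the usual comparison with an uninformative transcript. Let $H=S\setminus A_L$.

If $|F\cap H|\le L$, then $f_F=f_{F\cap A_L}$. Indeed, for $j\in F\cap H$, the set $(F\cap S)\setminus\{j\}$ has at most $L-1$ elements outside $A_L$. It cannot be a witness for $j$, since $A_L$ is $L$-closed. We may therefore remove the elements of $F\cap H$ one at a time.

Condition on the positions of $A_L$ and on the wrapper's random seed. Run the wrapper with every $f_F$ replaced by $f_{F\cap A_L}$. Its patches are then fixed and independent of the positions of $H$. Each contains more than $L$ elements of $H$ with probability at most
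$$\binom s{L+1}\Big(\frac{3m}{M-s}\Big)^{L+1}\le Cp^{L+1}.$$
If none does, the true run coincides with this one. ∎

**Proof of Proposition 3.** Let $x=1-(1-q_1)(1-q_3)$ and $y=q_2$. Since $f_{\{1\}}=0.95X_1$ and $f_{\{2\}}=0.95X_2$, we have $2(Y-f_q)=e_1X_1+e_2X_2$, where
$$e_1=1-x-0.9x(1-y),\qquad e_2=1-y-0.9y(1-x).$$
Thus $4R(f_q)=e_1^2+e_2^2+1.8e_1e_2$.

At $(x,y)=(0.9,0.9)$ we get $e_1=e_2=0.019$ and $4R<0.0014$. At $(0.99,0.9)$ we get $e_1=-0.0791$, $e_2=0.0919$ and $4R>0.0016$. Hence $g_3<0$ when $q_1=q_2=q_3=\delta$.

In contrast, (2) gives $g_j\to2(0.95)^2$ for $j\le3$ as $q_1,q_2,q_3\to0$. While the three scores are positive, the proof of (6) and (7) applies unchanged. By Lemma 1, $q_j^{(2)}\asymp p/\tau=p^{1/3}$ and then $q_j^{(3)}=\delta$ for $j\le3$. The other probabilities stay in $[p/2,4p]$.

At $t=3$, Lemma 1 gives $\bar\Delta_3^{(3)}\le-c$, while the scores outside $S$ tend to zero uniformly. Hence $\tilde\Delta_j\ge c/2$ for $j\notin S$, which forces $\lambda_3\le Cp$. All $\tilde\Delta_j$ are at most 9, so $\max_jq_j^{(4)}\le Cp$. ∎

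### B.5 Proofs of Key Lemmas

**Proof of Lemma 1.** Fix $t,i,j$, and condition on the data and the earlier iterations. Among the patches that omit $i$, let $\omega$ be the fraction that contain $j$. Let $\alpha_i$ and $\beta_i$ be the average predictions at $X_i$ of those that contain and omit $j$. Then
$$\hat\Delta_j(Z_i)=\omega(\alpha_i-\beta_i)\{2Y_i-\omega\alpha_i-(2-\omega)\beta_i\}.$$

As in (2), let $F\sim\mathrm{Ber}(q^{j\to0})$. Put $\alpha_i^*=\mathbb E_F\mu_{F+j,-i}(X_i)$ and $\beta_i^*=\mathbb E_F\mu_{F,-i}(X_i)$. Both groups of patches have expected size at least $cKp\ge c\zeta^{-2}\log(MNT)$. Excluding the empty patch changes the inclusion probability of $j$ by a factor $1+O(e^{-m})$, and the group means by $O(e^{-m})$.

Apply Chernoff's bound to the group sizes and Hoeffding's inequality within the groups. With probability at least $1-(MNT)^{-2}$,
$$|\omega/q_j-1|+|\alpha_i-\alpha_i^*|+|\beta_i-\beta_i^*|\le C\zeta .$$
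A union bound over $t,i,j$ gives, with probability at least $1-1/M$,
$$\frac{\bar\Delta_j^{(t)}}{q_j}=\mathbb E_F\Big[\frac1N\sum_i(\mu_{F+j,-i}-\mu_{F,-i})(X_i)\,r_i\Big]+O(\zeta),\tag{11}$$
where $r_i=2Y_i-q_j\alpha_i^*-(2-q_j)\beta_i^*\in[-4,4]$.

Now work also on the event in Assumption 4, and on the event that
$$|(P_N-P)f_B(Y-f_{B'})|\le c_*\qquad\text{for all }B,B'\subset S.$$
Both have probability tending to one, and neither involves $q$.

Call $F$ *regular* if $1\le|F|<3m$. By (3), irregular sets have probability at most $e^{1-m}+e^{-m}\le4\zeta$. It follows that $N^{-1}\sum_i|r_i-r(Z_i)|\le Cc_*$, with $r$ as in (2). We compare the bracket in (11) with $\langle d_F,r\rangle$ in three cases.

- For irregular $F$, both are bounded by 8. These sets contribute $O(\zeta)$.
- For regular $F$ with $\|d_F\|=0$, the bracket is at most $4\hat\zeta\le4\zeta$ in absolute value.
- For other regular $F$, the bracket is $P_N(d_Fr)+O(c_*)$. Since $r/2$ is a convex combination of the $Y-f_B$, this equals $\langle d_F,r\rangle+O(c_*)$. These sets have probability at most $w_j(q)$.

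Summing the three contributions and using (2) proves the lemma. ∎

**Proof of Lemma 2.** Put $\psi_i=\Gamma_i-\Gamma^0$ and $V_i=\psi_i(Z_i)-P\psi_i$. Since $N^{-1}\sum_i\mu_{F,-i}=\mu_F$,
$$\xi_{F,G}=\frac1N\sum_iV_i+\frac1N\sum_i\langle\mu_{F,-i}-\mu_F,\ \mu_{G,-i}-\mu_G\rangle.\tag{12}$$

*The second term.* We argue as in Soloff et al. (2024). For each $x$,
$$\mu_{F,-i}(x)-\mu_F(x)=\frac{\mathrm{Cov}_I(\mu_{I,F}(x),\mathbb I\{i\notin I\})}{1-n/N}.$$
The covariance matrix of the $N$ indicators has operator norm $n(N-n)/\{N(N-1)\}\le1/2$. Hence $\sum_i(\mu_{F,-i}-\mu_F)^2(x)\le2$. By Cauchy–Schwarz, the second term in (12) is at most $2/N$ in absolute value.

*The first term.* We use the double centering of Bayle et al. (2020). Let $\mathbb E_k$ integrate out $Z_k$, and put $D_k=\mathrm{Id}-\mathbb E_k$. Since $\mathbb E_iV_i=0$, we have $\mathbb E[V_iV_k]=\mathbb E[D_kV_i\cdot D_iV_k]$ for $i\ne k$. By symmetry,
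$$\mathbb E\Big(\frac1N\sum_iV_i\Big)^2\le\frac{\mathbb EV_1^2}N+\mathbb E(D_2V_1)^2 .$$
The factors of $\Gamma_1$ and $\Gamma^0$ are bounded by 2, so $\mathbb EV_1^2\le8(\varepsilon_F^2+\varepsilon_G^2)$. Replacing $Z_2$ by an independent copy similarly gives
$$\mathbb E(D_2V_1)^2\le8\,\mathbb E\big(\|D_2\mu_{F,-1}\|^2+\|D_2\mu_{G,-1}\|^2\big).$$

For fixed $x$, $\mu_{F,-1}(x)$ is a U-statistic of order $n$ in $N-1$ observations. Let $\nu_k$ be the variance of the $k$th canonical Hoeffding component of its kernel, so that $\mathrm{Var}\,\mu_{I,F}(x)=\sum_{k\ge1}\binom nk\nu_k$. By orthogonality,
$$\mathbb E(D_2\mu_{F,-1}(x))^2=\sum_{k=1}^n\frac k{N-1}\frac{\binom nk}{\binom{N-1}k}\binom nk\nu_k\le\frac{\mathrm{Var}\,\mu_{I,F}(x)}{N}.$$
Here we used $\binom nk/\binom{N-1}k\le2^{-k}$ and $k2^{-k}\le1/2$. Integrating over $x$ gives $\mathbb E\|D_2\mu_{F,-1}\|^2\le\varepsilon_F^2/N$, and likewise for $G$. Substituting these bounds in (12) proves the lemma. ∎
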